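# Existence and Sharp Stability of Rényi Projections onto $s$-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Wellner (2016) proved that the Rényi projection of a probability measure on $\mathbb R^d$ onto the $s$-concave densities exists and is Wasserstein continuous when $-1/(d+1)<s<0$. They left the range $-1/d<s\le -1/(d+1)$ open. We prove existence and continuity for all $-1/d<s<0$, at every measure for which the divergence functional is not identically infinite. We also give Hölder bounds in Hellinger distance. The exponent is $1/4$ when $s>-1/(d+1)$, and otherwise it is an explicit function of $d$, $s$ and the number of moments. These exponents are optimal in every dimension $d\ge2$. Finally, the projection extends continuously to all nondegenerate measures with a first moment if and only if $d=1$ or $s>-1/(d+1)$.

## 1. Introduction

### 1.1. Overview

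For $s<0$, a density $f$ on $\mathbb R^d$ is $s$-concave if $f=g^{1/s}$ for a convex function $g$ with values in $[0,\infty]$. These classes contain the log-concave densities and also allow polynomial tails. Throughout we assume
$$-1/d<s<0,\qquad\text{that is,}\qquad r:=-1/s>d .$$
Koenker and Mizera (2010) proposed to approximate a probability measure $Q$ by minimizing
$$L(g,Q)=\int g\,dQ+\frac1{r-1}\int g^{1-r}\,dx$$
over convex $g$. If $g_Q$ is the minimizer, then $f_Q=g_Q^{-r}$ is the *Rényi projection* of $Q$. For an empirical measure it is the Rényi divergence estimator; Koenker and Mizera (2018) take this estimator to still weaker shape constraints.

The basic stability theorem is modelled on the log-concave theory of Dümbgen, Samworth and Schuhmacher (2011).

**Theorem 1.1** (Han and Wellner, 2016, Theorems 2.2 and 2.5). *Let $r>d+1$. Every $Q$ with a first moment and full-dimensional support has a unique projection. If $Q_n\to Q$ in the Wasserstein distance $W_1$, then $L(g_{Q_n},Q_n)\to L(g_Q,Q)$, and $f_{Q_n}\to f_Q$ in the senses (2.2)–(2.5) below.*

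This theorem gives no modulus of continuity. It also excludes $d<r\le d+1$, and with it the Hellinger case $d=1$, $s=-1/2$. Section 5.1 of Han and Wellner (2016) asks whether a projection exists and is stable in that range. The closest quantitative result that we know is for $s=0$: Barber and Samworth (2021) showed that log-concave projection is locally Hölder-$1/4$ from $W_1$ to Hellinger distance, and that $1/4$ is optimal.

We answer the question of Han and Wellner and determine the Hölder exponent. The main obstacle for $r\le d+1$ is that every Lipschitz function has $L(g,Q)=\infty$, so Lipschitz approximations of $g_Q$ cannot serve as competitors. We use them as test functions for a martingale coupling instead. The lower bounds come from polyhedral convex functions so rigid that a small change of $Q$ far in the tails moves the centre of $f_Q$.

Several ingredients have precedents. The compactness argument for existence follows Dümbgen et al. (2011) and Han and Wellner (2016). Optimizing the level of a Lipschitz regularization, and the two-sphere example for the exponent $1/4$, follow Barber and Samworth (2021). Martingales confined to the affine pieces of a convex potential are familiar in optimal transport; see Gozlan and Juillet (2020). Our constructions are in the spirit of Maxwell's correspondence between stresses and polyhedral liftings, and of the graded meshes that Oswald (2008) used for spline projections.

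Section 2 states the existence and stability results, and Section 3 shows how far they can be extended. Section 4 lists what remains open. Section 5 contains the proofs, and Section 6 the cited facts (A1)–(A4).

### 1.2. Notation

We write $\|x\|$ for the Euclidean norm, $|K|$ for volume, $B_R$ for the closed ball of radius $R$ about $0$, and $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

Let $\mathcal G$ be the class of closed convex coercive $g:\mathbb R^d\to[0,\infty]$ whose domain has nonempty interior. Let $\mathcal Q$ be the set of probability measures that have a first moment and are not concentrated on a hyperplane. Put
$$\mathcal D=\{Q\in\mathcal Q: L(g,Q)<\infty\text{ for some }g\in\mathcal G\},\qquad q_*=\frac d{r-1}.$$

For $q,M\ge1$, the class $\mathcal M_q(M)$ consists of all $Q$ with
$$\int\|x\|^q\,dQ\le M,\qquad \int\min\{1,\operatorname{dist}(x,H)\}\,dQ\ge\frac1M\quad\text{for every hyperplane }H.$$
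By compactness, each $Q\in\mathcal Q$ with a $q$th moment lies in some $\mathcal M_q(M)$. Positive constants $c,C$ may change from line to line.

## 2. Theoretical properties of the projection

### 2.1. Existence, uniqueness and characterization

We say that $g\in\mathcal G$ *fits* $Q\in\mathcal Q$ if $f=g^{-r}$ is a probability density and there are random vectors $X\sim f$ and $Y\sim Q$ with
$$\mathbb E[Y\mid X]=X,\qquad \mathbb E[g(Y)\mid X]=g(X).\tag{2.1}$$
This makes sense even when $L(\cdot,Q)\equiv\infty$.

**Theorem 2.1.**

1. *For $Q\in\mathcal D$, the functional $L(\cdot,Q)$ has a unique minimizer $g_Q\in\mathcal G$. It is the only function that fits $Q$, and $f_Q$ is bounded.*
2. *Every $Q\in\mathcal Q$ with a finite moment of some order $q>q_*$ belongs to $\mathcal D$. In particular $\mathcal D=\mathcal Q$ if $r>d+1$.*
3. *If $r\le d+1$, some $Q\in\mathcal Q\setminus\mathcal D$ has a finite moment of order $q_*$.*

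### 2.2. Weighted global convergence

**Theorem 2.2.** *Let $Q_n,Q\in\mathcal D$ and $W_1(Q_n,Q)\to0$. Write $f_n=f_{Q_n}$ and $f=f_Q$. Then for every $y$,*
$$\limsup_{n\to\infty,\,x\to y}f_n(x)\le f(y),\quad\text{with convergence to $f(y)$ if }y\notin\partial\{f>0\}.\tag{2.2}$$
*Moreover,*
$$\int(1+\|x\|)^\kappa|f_n-f|\,dx\to0\qquad(\kappa<r-d),\tag{2.3}$$
$$\sup_{x\in S}(1+\|x\|)^\kappa|f_n(x)-f(x)|\to0\qquad(\kappa<r),\tag{2.4}$$
$$\sup_{x\in T,\ \|\xi\|=1}|\nabla_\xi f_n(x)-\nabla_\xi f(x)|\to0.\tag{2.5}$$
*Here $S$ is any closed set of continuity points of $f$, $T$ is any compact subset of $\operatorname{int}\{f>0\}$ on which $f$ is differentiable, and $\nabla_\xi$ is the one-sided directional derivative.*

No bound on $L(g_{Q_n},Q_n)$ is assumed.

### 2.3. The modulus of continuity

For $d<r\le d+1$ and $q>q_*$, define
$$\vartheta(t)=\frac{(r-1)q-d+1-t}{r(q-t)},\qquad t_0=(r+1-d-q)_+<1,\qquad \theta=\min\{\tfrac12,\vartheta(t_0),\vartheta(1)\}>0 .$$
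For $r>d+1$ and $q\ge1$, put $\theta=1/2$.

**Theorem 2.3.** *Let $q\ge1$ and $q>q_*$. Let $Q\in\mathcal M_q(M)$, $Q'\in\mathcal D$ and $W=W_1(Q,Q')>0$. Then, with $C=C(d,r,q,M)$,*
$$h^2(f_Q,f_{Q'})\le\begin{cases}C\,W^{1/2},& r>d+1,\\ C\,W^{\theta}\log(2+1/W),& d<r\le d+1.\end{cases}$$

Only one of the two measures needs a $q$th moment. For $r=d+1$ we have $\theta=1/2$ for all $q>1$. For $2\le d<r<d+1$ we have $\theta=1/2$ exactly when $q\ge2(d-1)/(r-2)$.

**Remark 2.4.** For small $W$, both densities are at most $C(1+\|x\|)^{-r}$ by Lemma 5.1. Splitting the integral at radius $h^{-1/(r-d)}$ bounds the weighted distance in (2.3) by $Ch^{1-\kappa/(r-d)}$, for $0\le\kappa<r-d$.

## 3. Sharpness and the range of continuity

### 3.1. Optimality of the exponent

**Theorem 3.1.** *In the setting of Theorem 2.3, suppose that $d\ge2$ or $\theta=1/2$. For every $\theta'>\theta$ there are $M$ and compactly supported $Q_n,Q_n'\in\mathcal M_q(M)$ such that*
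$$W_1(Q_n,Q_n')\to0,\qquad h^2(f_{Q_n},f_{Q_n'})\big/W_1(Q_n,Q_n')^{\theta'}\to\infty .$$

### 3.2. Measures with only a first moment

The set $\mathcal D$ contains the compactly supported members of $\mathcal Q$, so it is $W_1$-dense in $\mathcal Q$. One may therefore try to define the projection outside $\mathcal D$ by continuity.

**Theorem 3.2.** *The map $Q\mapsto f_Q$ has a $(W_1,h)$-continuous extension from $\mathcal D$ to $\mathcal Q$ if and only if $d=1$ or $r>d+1$. When it exists, the extension satisfies (2.2)–(2.5). If $d\ge2$ and $1<q<q_*$, then for some $M$ there is no continuous extension even to $\mathcal M_q(M)$.*

Empirical measures converge almost surely in $W_1$, which gives the following.

**Corollary 3.3.** *For an i.i.d. sample from $Q\in\mathcal D$, the Rényi divergence estimator converges almost surely to $f_Q$ in the senses (2.2)–(2.5). If $d=1$, this holds for every $Q\in\mathcal Q$, with $f_Q$ the extended projection.*

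## 4. Discussion

### 4.1. Convergence of the minimal value

This is the one conclusion of Theorem 1.1 that fails for $r\le d+1$. Let $Q\in\mathcal Q$ have compact support. Mix in, with weight $1/n$, the density $p$ from the proof of Theorem 2.1 conditioned on $B_{R_n}$. The mixtures lie in $\mathcal D$ and converge to $Q$ in $W_1$. By (5.1), their minimal values diverge if $R_n$ grows fast enough.

### 4.2. Remaining questions

We do not know whether the logarithm in Theorem 2.3 is needed. For $d=1$ and $s<-1/2$ we do not claim that $\theta$ is optimal. Theorem 3.1 concerns arbitrary perturbations of $Q$, and does not give lower bounds for sampling rates.

## 5. Proofs

### 5.1. Proofs for Section 2

If $g\in\mathcal G$ and $\int g^{-r}<\infty$, then $\min g>0$. Indeed, $g(x_0)=0$ would give $g\le C\|x-x_0\|$ on a simplex with vertex $x_0$, and $r>d$.

**Proof of Theorem 2.1.** *Existence and uniqueness.* Take a minimizing sequence $g_n$, and a point $x$ interior to the convex support of $Q$. We have $g_n\ge g_n(x)$ on some open half-space with $x$ on its boundary. Such half-spaces have $Q$-mass bounded below, so $\sup_n g_n(x)<\infty$. Hence $g_n\le T$ on a fixed simplex, for some $T>0$.

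The convex sets $\{g_n\le2T\}$ contain this simplex and have bounded volume, so they are uniformly bounded. Convexity gives $g_n\ge a\|x\|-b$ with fixed $a,b>0$. Now (A1) and Fatou's lemma produce a minimizer $g$. It is unique because $t\mapsto t^{1-r}$ is strictly convex, and members of $\mathcal G$ that agree almost everywhere coincide.

*The minimizer fits $Q$.* Put $f=g^{-r}$. For convex Lipschitz $\phi\ge0$, differentiate $L(g+t\phi,Q)$ at $t=0+$. Monotone convergence gives
$$\int\phi f\le\int\phi\,dQ.$$
In particular $\int f\le1$, so $\min g>0$. We may then perturb to $g-t$, which gives $\int f=1$. Adding constants and truncating below extends the inequality to all convex Lipschitz $\phi$.

By (A2) there is a coupling with $\mathbb E[Y\mid X]=X$. Differentiating $L(tg,Q)$ at $t=1$ gives $\mathbb Eg(Y)=\mathbb Eg(X)<\infty$. So the conditional Jensen inequality is an equality, which is (2.1).

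*A fitting function is a minimizer.* For $p\ge0$,
$$\inf_{t>0}\Big\{tp+\frac{t^{1-r}}{r-1}\Big\}=\frac r{r-1}\,p^{1-1/r}.\tag{5.1}$$
If $g$ fits $Q$ and $\tilde g\in\mathcal G$, then Jensen's inequality, (5.1) and (2.1) give
$$L(\tilde g,Q)\ge\int\Big(\tilde gf+\frac{\tilde g^{1-r}}{r-1}\Big)\ge\frac r{r-1}\int g^{1-r}=L(g,Q).$$

*Moments.* For part 2, take $g=1+\|x\|^{\max(q,1)}$. For part 3, take the density
$$p\propto(2+\|x\|)^{-d-q_*}\{\log(2+\|x\|)\}^{-r/(r-1)}.$$
It has a finite moment of order $q_*\ge1$, while $\int p^{1-1/r}=\infty$. Apply (5.1). ∎

**Lemma 5.1.** *If $g$ fits $Q\in\mathcal M_1(M)$, then $g\ge c(1+\|x\|)$ everywhere, and $g\le C$ on a ball of radius $c$ inside $B_C$. The constants depend only on $d,r,M$.*

*Proof.* Let $m=g(x_0)=\min g$. For $t\ge2$, shrinking $\{g\le tm\}$ towards $x_0$ by the factor $t$ maps it into $\{g\le2m\}$. Thus
$$|\{g\le tm\}|\le t^d(2m)^r.$$
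A dyadic sum gives $\mathbb P(g(X)>tm)\le Ct^{d-r}$. By (2.1) and the conditional Markov inequality,
$$Q(g>t^2m)\le Ct^{d-r}+1/t.$$
Fix $t$ so that this is at most $1/(4M)$, and let $K=\{g\le t^2m\}$.

The hyperplane condition shows that $K$ has width at least $1/(2M)$ in every direction. By (A4) it contains a ball of radius $c$, so $m\ge c$. Also $\mathbb P(\|X\|\le2M)\ge1/2$, so $m\le C$ and $|K|\le C$. Hence $K$ has bounded diameter. Since $Q(K)\ge3/4$, it meets $B_{2M}$, and so $K\subset B_C$. Finally $g\ge4m$ outside $K$, and convexity along rays from $x_0$ gives the lower bound. ∎

**Lemma 5.2.** *Let $Q_n\to Q$ in $(\mathcal Q,W_1)$, and let $g_n$ fit $Q_n$. Then a subsequence converges, in the sense (6.1), to a function that fits $Q$.*

*Proof.* Eventually $Q_n\in\mathcal M_1(M)$ for a fixed $M$. Lemma 5.1 and (A1) give a subsequential limit $g$. Dominated convergence gives $g_n^{-r}\to g^{-r}$ in $L_1$.

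Along a further subsequence, Skorokhod's theorem lets us assume that the couplings $(X_n,Y_n)$ converge almost surely to some $(X,Y)$. The $Y_n$ are uniformly integrable, so $\mathbb E[Y\mid X]=X$. Let $\chi\ge0$ be continuous with compact support in $\operatorname{int}\operatorname{dom}g$. Fatou's lemma and (6.1) give
$$\mathbb E\chi(X)g(Y)\le\liminf\mathbb E\chi(X_n)g_n(Y_n)=\lim\mathbb E\chi(X_n)g_n(X_n)=\mathbb E\chi(X)g(X).$$
Thus $\mathbb E[g(Y)\mid X]\le g(X)$. The reverse inequality is Jensen's. ∎

**Proof of Theorem 2.2.** By Lemma 5.2 and Theorem 2.1, the whole sequence $g_{Q_n}$ converges to $g_Q$ in the sense (6.1). This gives (2.2). A continuity point of $f$ either lies in $\operatorname{int}\{f>0\}$ or is a zero of $f$. So (2.2) gives uniform convergence on compact sets of continuity points. The envelope $C(1+\|x\|)^{-r}$ then yields (2.3) and (2.4). The chain rule and (A3) yield (2.5). ∎

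**Proof of Theorem 2.3.** Write $Q_1=Q$ and $Q_2=Q'$, with fitting functions $g_i$, densities $f_i$ and couplings $(X_i,Y_i)$. Since $h^2\le2$, we may assume that $W$ is small. Then both measures lie in $\mathcal M_1(2M)$, and Lemma 5.1 applies.

*Step 1: tails.* Set $R=\infty$ if $r>d+1$, and $R=W^{-1/(q-1)}$ otherwise. In the second case, for $0<u\le R$,
$$\mathbb E(\|X_i\|-u)_+\le\mathbb E(\|Y_i\|-u)_+\le Mu^{1-q}+W\le Cu^{1-q}.\tag{5.2}$$
On $\{\|X_i\|>R\}$ we have $\|Y_i\|\le(\|Y_i\|-R/2)_++(\|X_i\|-R/2)_+$. Hence, in both cases,
$$\mathbb E\big[(1+\|X_i\|+\|Y_i\|)\mathbf 1\{\|X_i\|>R\}\big]\le CW.\tag{5.3}$$

*Step 2: a basic inequality.* Put $\Lambda=W^{\theta-1}$ and
$$\phi_i(x)=\inf_y\{g_i(y)+\Lambda\|x-y\|\}.$$
This function is convex and $\Lambda$-Lipschitz, and $0\le\phi_i\le\min\{g_i,C\Lambda(1+\|x\|)\}$. Where $\phi_i<g_i$, the infimum is attained at some $y\ne x$. Thus $\|\nabla\phi_i\|=\Lambda$ almost everywhere on $\{\phi_i<g_i\}$. Define
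$$I_{ij}=\int_{B_R\cap\{\phi_j<g_j,\ \phi_j\le2g_i\}}g_i^{1-r}\,dx .$$

We have $\mathbb E[\phi_i(Y_i)\mid X_i]\le g_i(X_i)$. Using this inside $B_R$, and (5.3) outside, gives
$$\int\phi_i\,dQ_i-\int\phi_if_i\le I_{ii}+C\Lambda W .$$
Also $\int\phi_if_j\le\int\phi_i\,dQ_j\le\int\phi_i\,dQ_i+\Lambda W$. Adding these inequalities,
$$\int J\,dx\le I_{11}+I_{22}+C\Lambda W,\qquad\text{where }J=(\phi_2-\phi_1)(f_1-f_2).$$

Consider a point where $g_1\le g_2$ and $g_1<\infty$; the case $g_2<g_1$ is symmetric. If $\phi_2\ge\min(g_2,2g_1)$, then $1-t^{-r}\le r\min(t-1,1)$ for $t\ge1$ gives
$$J\ge\frac{g_1}r\,\frac{(f_1-f_2)^2}{f_1}\ge c(\sqrt{f_1}-\sqrt{f_2})^2 .$$
Otherwise $\phi_2<g_2$ and $\phi_2<2g_1$, and we use
$$c(\sqrt{f_1}-\sqrt{f_2})^2\le J+(c+\phi_1)f_1.$$
The last term is at most $Cg_1^{1-r}$, and by (5.3) its integral outside $B_R$ is at most $C\Lambda W$. Therefore
$$h^2(f_1,f_2)\le CW^\theta+C\max_{i,j}I_{ij}.\tag{5.4}$$

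*Step 3: level sets.* Fix $i,j$. Let $T$ run over $2^kT_0$, $k\ge0$. The constant $T_0>1$ is chosen so that $K_T=\{g_i\le T\}\cap B_R$ contains the ball of Lemma 5.1. Let $V$ and $S$ be the volume and surface area of $K_T$, and let $D=\max_{K_T}\|x\|$. By Lemma 5.1 and (A4),
$$c\le D\le CT,\qquad V\le CD^d,\qquad S\le C\min(D^{d-1},V).$$

On a line parallel to the $l$th axis, the set $\{\phi_j\le2T,\ |\partial_l\phi_j|\ge\Lambda/\sqrt d\}$ has length at most $4\sqrt d\,T/\Lambda$, by convexity. Fubini's theorem gives
$$I_{ij}\le C\sum_Ta_T,\qquad a_T=T^{1-r}\min(V,ST/\Lambda).$$
If $r>d+1$, then $\sum a_T\le C\Lambda^{-1}\sum T^{d+1-r}\le CW^{1/2}$, and the proof is complete.

*Step 4: the case $r\le d+1$.* Choose $x_0\in K_T$ with $\|x_0\|=D$. The set $\frac34x_0+\frac14K_T$ lies in $K_T\cap\{\|x\|\ge D/2\}$. So (5.2) with $u=D/4$ gives
$$V\le CT^rD^{-q}.$$
Up to constant factors, $D=T^b$ with $b\in[0,1]$. For $\gamma\in[0,1]$ we have $\min(V,ST/\Lambda)\le V^{1-\gamma}(ST/\Lambda)^\gamma$. Hence $a_T\le C\Lambda^{-\gamma}T^{e_\gamma(b)}$, where
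$$e_\gamma(b)=1+\gamma-r+(1-\gamma)\min\{db,\,r-qb\}+\gamma\min\{(d-1)b,\,r-qb\}.$$

Put $b_t=r/(d-1+t+q)$. The function $e_\gamma$ is nondecreasing up to $b_1<1$, affine on $[b_1,b_0]$, and decreasing afterwards. Its maximum on $[0,1]$ is thus attained at $b_1$ or at $\min(b_0,1)=b_{t_0}$. For $t\in\{t_0,1\}$,
$$e_\gamma(b_t)=1-qb_t+\gamma(1-tb_t).$$
This is nonpositive exactly when $\gamma/(1+\gamma)\le\vartheta(t)$.

Taking $\gamma=\theta/(1-\theta)$ gives $a_T\le CW^\theta$. Taking $\gamma=0$ gives $a_T\le CT^{1-qb_1}$, and $qb_1>1$ because $q>q_*$. Hence $\sum a_T\le CW^\theta\log(1/W)$, and (5.4) finishes the proof. ∎

### 5.2. A rigid polyhedral construction

Let $d\ge2$ and $q\ge1$. Fix $t\in(0,1)$ and $a>1$ with $ar>d-1+t+q$. Choose $\rho$ so large that $\rho^t\ge4$ and $\lambda:=\rho^a\ge10\rho$, and fix $\mu\ge\lambda$. Put
$$A=\operatorname{diag}(\rho^t,\rho,\dots,\rho),\qquad m=\lambda^{-r}\det A=\rho^{d-1+t-ar}.$$
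Note that $m\rho^q<1$. Constants may depend on these parameters, but not on $j$ or $n$.

"Symmetric" means invariant under all sign changes and under permutations of $x_2,\dots,x_d$. With $y=|x_1|$ and $z=\max_{i\ge2}|x_i|$, define
$$N_j(x)=\|A^{-j}x\|_\infty=\max(\rho^{-tj}y,\ \rho^{-j}z),$$
$$G_j=\lambda^j\Big(N_j+\frac{N_{j-1}}\mu-1\Big),\qquad U_j=(-\mu)^j\Big(N_j-\frac{N_{j-1}}\lambda-\frac{1-1/\lambda}{1+1/\mu}\Big).$$
Direct calculation gives
$$G_j-G_{j-1}=\lambda^j\Delta_j,\qquad U_j-U_{j-1}=(-\mu)^j\Delta_j,\tag{5.5}$$
where
$$\Delta_j=N_j+\Big(\frac1\mu-\frac1\lambda\Big)N_{j-1}-\frac{N_{j-2}}{\lambda\mu}-\Big(1-\frac1\lambda\Big).$$

Since $4N_j\le N_{j-1}\le\rho N_j$, the homogeneous part of $\Delta_j$ lies between $0.89N_j$ and $N_j$. So $\Delta_{j+1}<\Delta_j$ away from $0$. The surface $\Gamma_j=\{\Delta_j=0\}$ meets each ray from $0$ once, at a point where $0.9\le N_j\le1.2$.

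Divide the box $\Omega_n=\{N_n\le2\}$ into the zones
$$Z_0=\{\Delta_1\le0\},\qquad Z_j=\{\Delta_{j+1}\le0\le\Delta_j\}\ \ (0<j<n),\qquad Z_n=\Omega_n\cap\{\Delta_n\ge0\}.$$
Set $G=G_j$ and $U=U_j$ on $Z_j$. By (5.5) both functions are continuous, and $G=\max_{0\le j\le n}G_j$ is convex. On $Z_j$,
$$G+2\asymp\lambda^j,\qquad |U|\le C\mu^j .$$
For the lower bound when $j\ge1$, use $G\ge G_{j-1}\ge\lambda^{j-1}$.

The maximal polytopes on which $G$ is affine will be called *cells*. They are projections of facets of the epigraph of $G$, so they meet in common faces. The cells of $Z_j$ are obtained by specifying which signed coordinates attain $N_j$ and $N_{j-1}$. In particular $U$ is affine on each cell. There are three types:

- type Y, where both maxima are attained by $y$;
- type M, where $N_j$ is attained by $y$ and $N_{j-1}$ by $z$;
- type Z, where both are attained by $z$.

After applying $A^{-j}$, only three subdivided zones occur, corresponding to $j=0$, $0<j<n$ and $j=n$.

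**Lemma 5.3.** *The symmetric continuous functions on $Z_j$ that are affine on each cell form a space with basis $1,G,U$. These three functions are also linearly independent on each $\Gamma_j$, $1\le j\le n$.*

*Proof.* By symmetry, such a function is affine in $y$ on type Y cells, in $z$ on type Z cells, and in $(y,z)$ on type M cells. The interfaces between types contain radial segments on which $y/z$ is a positive constant. So the three coefficients on type M determine the function, and the space has dimension at most three.

Suppose that a combination of $1,N_j,N_{j-1}$ vanishes on $\Gamma_j$. By homogeneity it is a multiple of $\Delta_j$. The functions $1,N_j,N_{j-1},N_{j-2}$ are linearly independent, since the three norms have kinks at different ratios $y/z$. As $\Delta_j$ involves $N_{j-2}$, the multiple is zero. Finally, $1,G_j,U_j$ have the same span as $1,N_j,N_{j-1}$, which are independent on any type M cell. ∎

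**Lemma 5.4.** *Let $g_1,g_2\in\mathcal G$ be symmetric, with domain $\Omega_n$, and affine on each cell. Suppose that $g_i\asymp\lambda^j$ on $Z_j$ and that $f_i=g_i^{-r}$ are probability densities. Put*
$$\Phi_j(u)=\int_{Z_0\cup\dots\cup Z_j}u\,(f_2-f_1)\,dx.$$
*There are $\eta_0,M,C>0$, independent of $n$, with the following property. If*
$$\int_{Z_j}|f_2-f_1|+|\Phi_j(1)|+\lambda^{-j}|\Phi_j(G)|+\mu^{-j}|\Phi_j(U)|\le\eta_0m^j\qquad(0\le j\le n),\tag{5.6}$$
*then $f_i=f_{Q_i}$ for finitely supported $Q_1,Q_2\in\mathcal M_q(M)$ with $W_1(Q_1,Q_2)\le C(m\rho^t)^n$.*

*Proof.* We send both densities to finite sets by martingale kernels. We then adjust one kernel so that the two images differ only in the last zone. Norms of measures are total variation norms.

*Auxiliary measures.* Put $\tau_{-1}=0$. For $0\le j\le n$ we construct a symmetric signed measure $\tau_j$ with
$$\int u\,d\tau_j=\Phi_j(u)\quad(u=1,G,U),\qquad\|\tau_j\|\le C\eta_0m^j .$$
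By Lemma 5.3 there are three points of $\Gamma_1$ at which the vectors $(1,G,U)$ are independent. For $j<n$, put $\tau_j$ on the symmetry orbits of their images under $A^j$, which lie in $\Gamma_{j+1}$. The norm bound follows from scaling and (5.6).

For $j=n$ we have $\Phi_n(1)=0$. Take two pairs of points in $Z_n$, each differing only in the first coordinate, with positions fixed after applying $A^{-n}$. Choose one pair inside a type Y cell and one inside a type M cell. Their increments of $(N_n,N_{n-1})$ are proportional to $(1,\rho^t)$ and $(1,0)$, hence independent. So $\tau_n$ can be a symmetrized combination of the two differences of point masses. The points of a pair are at most $C\rho^{tn}$ apart. Thus for every $1$-Lipschitz $\phi$,
$$\int\phi\,d\tau_n\le C(m\rho^t)^n.\tag{5.7}$$

*The first kernel.* Let $E_j\subset Z_j$ consist of the vertices of the cells of $Z_j$ and the orbits chosen for $\tau_{j-1}$ and $\tau_j$. For a cell $F\subset Z_j$, put $E_F=E_j\cap F$. Let $v_F$ be the average of $E_F$, and let $F'=(F+v_F)/2$.

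For $x\in\operatorname{int}F$, choose measurably a probability measure $\pi(x,\cdot)$ on $E_F$ with mean $x$. When $x\in F'$, choose it to give mass at least $1/(2\#E_F)\ge c$ to every point. Averaging over the symmetries makes $\pi$ equivariant. Put
$$\omega_j=\int_{Z_j}\pi(x,\cdot)(f_2-f_1)(x)\,dx+\tau_{j-1}-\tau_j .$$
This is a symmetric signed measure on $E_j$. It annihilates $1,G,U$, and $\|\omega_j\|\le C\eta_0m^j$.

*The second kernel.* A function on $E_j$ that is affine on every $E_F$ extends to a continuous cellwise affine function on $Z_j$. By symmetrization and Lemma 5.3, $\omega_j$ annihilates every such function. The annihilator of an intersection of subspaces is the sum of their annihilators. Hence
$$\omega_j=\sum_{F\subset Z_j}\sigma_F,$$
where $\sigma_F$ is carried by $E_F$ and annihilates affine functions. Only three configurations occur up to linear maps, so we can arrange $\|\sigma_F\|\le C\eta_0m^j$.

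We have $\int_{F'}f_2\ge cm^j$. So, for small $\eta_0$,
$$\pi'(x,\cdot)=\pi(x,\cdot)-\mathbf 1_{F'}(x)\,\sigma_F\Big/\int_{F'}f_2$$
is again a probability measure on $E_F$ with mean $x$. For $x\in F'$ all its masses are at least $c$.

*Conclusion.* Let $Q_1=\int\pi f_1\,dx$ and $Q_2=\int\pi'f_2\,dx$. Both kernels stay inside cells, so $g_i$ fits $Q_i$. Theorem 2.1 gives $f_i=f_{Q_i}$. Telescoping gives $Q_2-Q_1=\tau_n$, so (5.7) bounds $W_1(Q_1,Q_2)$.

The $q$th moments are at most $C\sum_j(m\rho^q)^j\le C$. Every vertex of a fixed cell of $Z_0$ has mass at least $c$. Hence $Q_1,Q_2\in\mathcal M_q(M)$. ∎

### 5.3. Proofs for Section 3

**Proof of Theorem 3.1.** *No exponent above $1/2$ is possible.* Let $g_1$ be constant on $B_1$. Let $g_2$ be proportional to $1+(\|x\|-1)_+/\delta$ on $B_{1+\delta}$. Both are infinite elsewhere and normalized to give densities.

Send points of $B_1$ to the unit sphere by harmonic measure. Send points of the shell radially to its two boundary spheres, preserving the mean. Then $g_1$ fits the uniform law on the unit sphere. The function $g_2$ fits a mixture of the two uniform laws, with weight $O(\delta)$ on the outer sphere. Thus $W_1\le C\delta^2$, whereas $h^2\ge\int_{\|x\|>1}g_2^{-r}\ge c\delta$.

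*No exponent above $\vartheta(t)$ is possible, for $d\ge2$, $r\le d+1$ and $t_0<t<1$.* Use Section 5.2 with $a>(d-1+t+q)/r>1$. Since $q>q_*$, we have $\xi:=m\lambda<1$. Choose
$$\mu=\lambda\xi^{-1/2},\qquad \varepsilon=\eta\,\xi^{n/2}/n,$$
with $\eta>0$ small and fixed. Then $m\mu=\xi^{1/2}$ and $m\mu^2/\lambda=1$. On $\Omega_n$ set
$$g_1=\kappa_n(G+2),\qquad g_2=g_1+u,\qquad u=\alpha_0+\alpha_1G+\varepsilon U,$$
where $\kappa_n\asymp1$ normalizes $f_1$.

We choose $\alpha=(\alpha_0,\alpha_1)$ so that $\Phi_n(1)=\Phi_n(G)=0$. For small $\alpha$ and large $n$,
$$f_2-f_1=-rug_1^{-r-1}+O(u^2g_1^{-r-2}).$$
The Gram matrix of $(1,G)$ with weight $g_1^{-r-1}$ is bounded because $\xi<1$. It is uniformly positive definite, by restriction to $Z_0$. Also
$$\int(1+|G|)|U|g_1^{-r-1}\le C,\qquad\int U^2g_1^{-r-1}\le Cn .$$
The two equations therefore take the form $\alpha=\Psi(\alpha)$, with $\Psi$ continuous and $\|\Psi(\alpha)\|\le C(\varepsilon+\|\alpha\|^2+n\varepsilon^2)$. For large $n$, Brouwer's theorem gives a solution with $\|\alpha\|\le C\varepsilon$.

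Next, $\varepsilon\mu^j\le\eta\lambda^j/n$ for $j\le n$. So for large $n$, each function $(\kappa_n+\alpha_1)G_j+\varepsilon U_j$ has positive coefficients of $N_j$ and $N_{j-1}$, and is convex. By (5.5), consecutive differences are positive multiples of $\Delta_j$. Hence $g_2$ is their maximum plus a constant, and is convex.

We now check (5.6). First,
$$\int_{Z_j}|f_2-f_1|\le C\varepsilon\xi^{-j/2}m^j\le C\eta m^j .$$
Because $\Phi_n(1)=\Phi_n(G)=0$, summing over the zones beyond $j$ gives $|\Phi_j(1)|\le C\eta m^j$ and $|\Phi_j(G)|\le C\eta(m\lambda)^j$. Summing over the zones up to $j$ gives
$$|\Phi_j(U)|\le Cn\varepsilon\le C\eta(m\mu)^j .$$
So Lemma 5.4 applies when $\eta$ is small.

On $Z_0$ we have $|\sqrt{f_2}-\sqrt{f_1}|\ge c|u|$, and $1,G,U$ are independent there. Therefore
$$h^2(f_1,f_2)\ge c\varepsilon^2=c\eta^2\xi^n/n^2,\qquad W_1(Q_1,Q_2)\le C(m\rho^t)^n .$$
This excludes every exponent above $\log\xi/\log(m\rho^t)$. That ratio tends to $\vartheta(t)$ as $a\downarrow(d-1+t+q)/r$. Letting $t$ approach $t_0$ or $1$ completes the proof. ∎

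**Lemma 5.5.** *If $d=1$ and $1<r\le2$, at most one function fits a given $Q\in\mathcal Q$.*

*Proof.* Let $g_1,g_2$ fit $Q$. Put $H_i(x)=\mathbb E(x-X_i)_+$ and $H(x)=\int(x-y)_+\,dQ(y)$, so that $H_i\le H$.

Suppose $H_i(x)<H(x)$. Then with positive probability, the conditional law of $Y_i$ given $X_i$ charges both sides of $x$. By (2.1), this law is carried by the set where $g_i$ equals a supporting line at $X_i$. Thus $g_i$ is finite and affine near $x$.

Assume that $D=H_1-H_2$ is not identically zero. On each component of $\{D\ne0\}$, one of $g_1,g_2$ is an affine function $\ell$. It is $g_2$ where $D>0$, and $g_1$ where $D<0$. Call the other function $g$. Then
$$|D|''=-\psi\ell^{-r},\qquad\psi=1-(\ell/g)^r.$$
Every component is bounded, because $\int|x|\ell^{-r}$ diverges on a half-line.

*An infinite chain of components.* Let $(x_0,x_1)$ be a component. Since $|D|$ is not convex on it, the convex function $g-\ell$ is positive somewhere, and hence at an endpoint. After a reflection, that endpoint is $x_1$. By lower semicontinuity, $|D|$ is concave just to the left of $x_1$, so $D'(x_1)\ne0$.

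A new component therefore starts at $x_1$, with the roles of $g_1$ and $g_2$ exchanged. On it, $g<\ell$ at the left endpoint, so $g>\ell$ at the right endpoint. Repeating, we obtain adjacent components $(x_k,x_{k+1})$ with affine functions $\ell_k$. For $k\ge1$ we have $\ell_{k+1}(x_{k+1})>\ell_k(x_{k+1})$, and the slopes of $\ell_k$ increase with $k$.

*One step of the chain.* Fix $k\ge1$. Let $\tau=(x-x_k)/(x_{k+1}-x_k)$ and $u_k=|D'(x_k)|>0$. Integration over the component gives
$$u_k=\int(1-\tau)\psi\ell_k^{-r}\,dx,\qquad u_{k+1}=\int\tau\psi\ell_k^{-r}\,dx .$$
The ratio $g/\ell_k$ is quasi-convex and is below $1$ at $x_k$. So there is $\tau_0$ such that $\psi\le0$ for $\tau<\tau_0$, and $\psi$ is nonnegative and nondecreasing for $\tau>\tau_0$.

Let $\bar\tau$ be the mean of $\tau$ under the weight $\ell_k^{-r}$. We claim that $\int(\tau-\bar\tau)\psi\ell_k^{-r}\ge0$. If $\bar\tau>\tau_0$, this follows from $(\tau-\bar\tau)(\psi-\psi(\bar\tau))\ge0$. Otherwise it follows from $(\tau-\tau_0)\psi\ge0$ and $\int\psi\ell_k^{-r}>0$. Thus
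$$u_{k+1}/u_k\ge\bar\tau/(1-\bar\tau).$$

The right side is at least $1$ if $\ell_k$ is nonincreasing. Otherwise put $\beta=\ell_k(x_{k+1})/\ell_k(x_k)>1$. For $r=3/2$, direct integration shows that the right side equals $\beta^{-1/2}$. It is larger for $r<3/2$. For $r>3/2$, comparison of the weights shows that it is at least $\beta^{-1/2}\beta^{3/2-r}$. In all cases it is at least $\beta^{-r/2}$.

*Contradiction.* We have $u_k\le\int_{x_k}^{x_{k+1}}(f_1+f_2)\to0$, so the $\ell_k$ cannot all be nonincreasing. They are therefore eventually increasing, and $u_k^2\ell_k(x_k)^r$ is eventually nondecreasing. But $\ell_k^{-r}\le\ell_k(x_k)^{-r}$ on the component, so
$$u_k^2\,\ell_k(x_k)^r\le\ell_k(x_k)^r\Big(\int_{x_k}^{x_{k+1}}\ell_k^{-r}\Big)^2\le2\int_{x_k}^{x_{k+1}}(x-x_k)\ell_k^{-r}\,dx .$$
The last integral tends to zero because $f_1$ and $f_2$ have first moments. Hence $D\equiv0$ and $g_1=g_2$. ∎

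**Lemma 5.6.** *If $d\ge2$ and $r=d+1$, the projection has no continuous extension to $\mathcal Q$.*

*Proof.* We find two functions that fit the same measure, working first in the $(y,z)$-plane.

*A tiling by kites.* Let $R_0=0$, $R_1=1$, and $\log(R_k/R_{k-1})=2^{k(2d+1)/4}$ for $k\ge2$. Ring $0$ is the origin. Ring $k\ge1$ consists of four points of norm $R_k$, on the axes for even $k$ and on the diagonals for odd $k$.

A *$k$-kite* $F$ is the convex hull of two neighbouring points $p,p'$ of ring $k$ and the points $R_{k\pm1}e$, where $e$ is the unit vector bisecting $p$ and $p'$. The kites tile the plane. The signed measure
$$\sigma_F=\tfrac12(\delta_p+\delta_{p'})-\zeta_k\delta_{R_{k+1}e}-(1-\zeta_k)\delta_{R_{k-1}e},\qquad\zeta_k=\frac{R_k/\sqrt2-R_{k-1}}{R_{k+1}-R_{k-1}},$$
annihilates affine functions. With $w_k=2^{-k/4}/R_k$, we have for $k\ge1$
$$\zeta_k\le0.01,\qquad w_{k+1}\le w_k/4,\qquad\tfrac12w_{k+1}\le\zeta_kw_k\le0.85\,w_{k+1}.\tag{5.8}$$

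On a $k$-kite write $u=\langle e,x\rangle$, and let $v$ be the orthogonal coordinate. Define a continuous function by $G=\Lambda_ku-b_k$ on $k$-kites, with $\Lambda_1=1$ and $b_1=0$. Continuity determines $b_k$ and requires
$$\Lambda_k(R_k/\sqrt2-R_{k-1})=\Lambda_{k-1}(R_k-R_{k-1}/\sqrt2).$$
So $\Lambda_k$ increases, and $\Lambda_k\asymp2^{k/2}$. On the $1$-kites, $G=\|x\|_\infty$. For $k\ge2$, the slope in direction $e$ increases on entering a $k$-kite through an inner edge. Thus $G$ is convex. Checking the vertices shows that $G+1\asymp\Lambda_ku$ on $k$-kites, for $k\ge2$.

*Two densities and their images.* For small $\eta>0$, take the planar probability densities
$$p_i\propto|z|^{d-2}(G+1+i\eta)^{-d-1},\qquad i=0,1.$$
On a $k$-kite $F$ we have $|v|\le\min(u,R_k)$. Hence, for $k\ge2$,
$$\int_F\|x\|p_i\le C\Lambda_k^{-d-1}\log(R_k/R_{k-1})\le C2^{-k/4}.$$
So both densities are well defined and have first moments, and $|p_1/p_0-1|\le C\eta$.

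For $x\in F$, the probability measures on the vertices of $F$ with mean $x$ form a segment $\{\pi(x,\cdot)+\alpha\sigma_F:|\alpha|\le\delta(x)\}$. Consider the region $4R_{k-1}\le u\le R_k/4$, $|v|\le u/4$. There, the barycentric weights of $p$ and $p'$ in the inner triangle of $F$ are at least $u/(4R_k)$, so $\delta(x)\ge u/(4R_k)$. Integration gives $\int_F\delta\,p_0\ge cw_k$. Consequently, by changing the kernel on $F$, we can add $\alpha_F\sigma_F$ to the image of $p_0$ whenever $|\alpha_F|\le cw_k$.

Let $\nu=\int\pi(x,\cdot)(p_1-p_0)\,dx$. Under $\pi(x,\cdot)$, the mean of the norm is at most $\sqrt2\|x\|$. Markov's inequality gives $|\nu|(\text{ring }k)\le C\eta w_k$ for $k\ge1$. We now write $\nu=\sum_F\alpha_F\sigma_F$ with $|\alpha_F|\le C\eta w_k$ on $k$-kites.

*Matching the images.* Define $\alpha_k$ by
$$(1-\zeta_{k+1})\alpha_{k+1}=\zeta_k\alpha_k+\nu(\text{rings beyond }k),\qquad k\ge0,$$
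with $\zeta_0\alpha_0=0$. By (5.8), $|\alpha_k|\le C\eta w_k$. Subtract $\alpha_k\sigma_F/4$ from $\nu$ for every $k$-kite $F$. The remainder has total mass zero on each ring, and it is invariant under both coordinate reflections.

The remainder therefore equals $\sum a_k\chi_k$ over even $k\ge2$, with $|a_k|\le C\eta w_k$. Here $\chi_k$ has mass $+1$ at the points of ring $k$ on the $y$-axis and $-1$ at those on the $z$-axis.

For odd $k$, add the four measures $\sigma_F$ with sign $+$ along the $y$-axis and sign $-$ along the $z$-axis. The result is $-\zeta_k\chi_{k+1}-(1-\zeta_k)\chi_{k-1}$, where $\chi_0=0$. It remains to solve
$$\zeta_{k-1}\alpha'_{k-1}=-a_k-(1-\zeta_{k+1})\alpha'_{k+1},\qquad k=2,4,\dots$$
By (5.8), this is a contraction in the norm $\sup_k|\alpha'_k|/w_k$. It has a solution with $|\alpha_k'|\le C\eta w_k$. For small $\eta$, then, $p_0$ and $p_1$ have a common image under mean-preserving kernels that stay inside kites.

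*Passing to $\mathbb R^d$.* Map both vectors of each coupling by $(y,z)\mapsto(y,z\Xi)$, where $\Xi$ is independent and uniform on the unit sphere of $\mathbb R^{d-1}$. Suitable multiples of the convex functions
$$G(x_1,\|(x_2,\dots,x_d)\|)+1+i\eta,\qquad i=0,1,$$
then fit the same $Q\in\mathcal Q$. Their densities are different.

Finally, condition the planar $X$ on the square spanned by ring $n$, and put $Y=X$ on the inner halves of the $n$-kites. After lifting, the restricted and renormalized functions fit compactly supported measures. By dominated convergence, both sequences of measures tend to $Q$ in $W_1$. By Theorem 2.1, their projections tend to the two different densities. ∎

**Proof of Theorem 3.2.** For $r>d+1$, apply Theorems 2.1 and 2.2.

Let $d=1$ and $r\le2$. Since $\mathcal D$ is dense, Lemmas 5.2 and 5.5 show that exactly one function fits each $Q\in\mathcal Q$. The proof of Theorem 2.2 then applies on all of $\mathcal Q$.

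For $d\ge2$ and $r=d+1$, apply Lemma 5.6.

Finally, let $d\ge2$ and $r<d+1$, so that $q_*>1$. Fix $1<q<q_*$. For $t$ close to $1$ we can choose $a$ with
$$1<\frac{d-1+t+q}r<a<\frac{d-1+t}{r-1}.$$
Use Section 5.2 with $\mu=\lambda$. Now $m<1<m\lambda$. On $\Omega_n$, let $g_1$ and $g_2$ be the normalized multiples of $G+2$ and $G+2+\eta$. Then $|f_2/f_1-1|\le C\eta$.

Summing over the zones beyond $j$ gives $|\Phi_j(1)|\le C\eta m^j$. Summing over the zones up to $j$ gives $|\Phi_j(G)|+|\Phi_j(U)|\le C\eta(m\lambda)^j$. So (5.6) holds for a small fixed $\eta$.

Lemma 5.4 gives pairs in $\mathcal M_q(M)$ whose $W_1$ distance tends to zero. The Hellinger distance between their projections stays bounded below, because $G+2$ and $G+2+\eta$ are not proportional on $Z_0$. Since $q>1$, the set $\mathcal M_q(M)$ is $W_1$-compact. A continuous extension would be uniformly continuous on it, which is a contradiction. ∎

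## 6. Appendix: auxiliary convex analysis

**(A1)** (Dümbgen et al., 2011, Lemma 4.2.) Let $g_n\in\mathcal G$ satisfy $g_n\ge a\|x\|-b$ with $a>0$, and be uniformly bounded on a fixed ball. Then there is $g\in\mathcal G$ such that, along a subsequence,
$$\liminf_{n\to\infty,\,x\to y}g_n(x)\ge g(y)\ \ (y\in\mathbb R^d),\qquad\lim_{n\to\infty,\,x\to y}g_n(x)=g(y)\ \ (y\in\operatorname{int}\operatorname{dom}g).\tag{6.1}$$

**(A2)** (Strassen, 1965.) Let $P,Q$ have first moments, and suppose $\int\phi\,dP\le\int\phi\,dQ$ for all convex Lipschitz $\phi$. Then there are $X\sim P$ and $Y\sim Q$ with $\mathbb E[Y\mid X]=X$.

**(A3)** (Rockafellar, 1970, Theorem 24.5.) Let finite convex functions $g_n$ converge pointwise to a finite $g$ on an open convex set. Let $x_n\to x$ in that set, with $g$ differentiable at $x$. Then every choice of subgradients of $g_n$ at $x_n$ converges to $\nabla g(x)$.

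**(A4)** A convex body of width at least $w$ in every direction contains a ball of radius $w/(2d)$, by John's theorem. Surface area is monotone under inclusion of convex bodies, and it bounds the volume of every projection onto a hyperplane. A convex body of volume $V$ containing a ball of radius $\varrho$ has surface area at most $dV/\varrho$.
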